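\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\>{\rangle}
\def\<{\langle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\poly{{\rm poly}}
\def\polylog{{\rm polylog}}

\begin{document}

\title{Non-adaptive Row Sampling and a Short Proof of Efficient State Read-out for Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum algorithm for linear algebra usually returns a state, and converting that state into a classical vector can cost more than the algorithm saves. Zhang, Hsieh, Liu and Tao showed that the cost is independent of the dimension when the state lies in the row space of a matrix of rank $r$ and condition number $\kappa$ held in quantum random access memory. They reach $\ell^2$ error $\epsilon$ with $O(r^4\epsilon^{-2})$ copies and $O(r^{27}\kappa^{14r}+r^{18}\kappa^{8r}\epsilon^{-2})$ queries. We give a short, self-contained proof of this theorem. Rows are drawn independently, their Gram matrix is estimated once, and a basis is chosen classically. The analysis needs only three variance computations and elementary linear algebra. It keeps the copy bound and lowers the query bound to $O(r^{12}\kappa^{12}\epsilon^{-2})$, which also answers their question of whether the cost can be polynomial in both $r$ and $\kappa$.
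\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms for linear systems \cite{HHL,WZP} and singular value estimation \cite{KP} can run in time polylogarithmic in the dimension, given suitable access to the input such as a quantum random access memory (QRAM) \cite{GLM}. Their answer, however, is a state $|v\>$, and a user who wants the vector $v$ still has to read it out \cite{Aaronson}. For a general pure state in dimension $d$, the number of copies that tomography needs grows linearly with $d$ \cite{OW,Haah}.

Zhang, Hsieh, Liu and Tao \cite{ZHLT} observed that $v$ often lies in the row space of the input matrix $A$. If $A$ has rank $r$, then $v$ has a short classical form, consisting of $r$ row indices and $r$ coefficients. Their main result \cite[Theorem 2]{ZHLT} finds this form to $\ell^2$ error $\epsilon$ with $O(r^4\epsilon^{-2})$ copies of $|v\>$ and
\begin{equation}\label{eq:old}
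O(r^{27}\kappa^{14r}+r^{18}\kappa^{8r}\epsilon^{-2})
\end{equation}
QRAM queries, where $\kappa$ is the condition number of $A$. The number of copies does not depend on $\kappa$.

Their proof is the only one we know. It selects rows one at a time by a quantum Gram-Schmidt process, each round of which uses approximate reflections built from the earlier rounds. This calls for perturbation bounds on determinants and on Gram-Schmidt coefficients, Hamiltonian simulation for the reflections, a bound on the expected least singular value under adaptive sampling, and an induction that carries this bound over to the noisy circuit. A modified SWAP test, with an error analysis of its own, then gives the coefficients.

Later work treats neighbouring problems. Li and Liu \cite{LiLiu} give another quantum Gram-Schmidt process, whose query count grows with the number of input vectors. Nishi \emph{et al.}\ \cite{Nishi} read out a state in a known non-orthogonal basis, with a number of measurements that depends on the conditioning of that basis. Arunachalam and Dutt \cite{AD} learn linear combinations from a class of states that has a weak agnostic learner, with a number of copies that depends on the $\ell^1$ norm of the coefficients.

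In this work we prove the theorem of Ref.~\cite{ZHLT} without any quantum orthogonalization. Two changes shorten the argument. First, we draw more rows than necessary, independently, and leave the choice of a basis to a classical computer. Thus no error ever feeds back into the sampling distribution. Second, we never compare the computed basis with an ideal one. The states that we prepare are exactly the combinations of rows that the computed numbers specify, and one matrix identity shows that this basis is nearly orthonormal.

The individual tools are known. From Ref.~\cite{ZHLT} we keep the two-stage plan, the use of an estimated Gram matrix and of linear combinations of unitaries \cite{CW} to prepare orthonormal states, and the idea of recovering signs from products of overlaps. Sampling rows by squared length and its second-moment analysis come from Refs.~\cite{FKV,DKM}. Quantum-inspired algorithms use such a sample to express their output \cite{GLT}, and Ref.~\cite{HBR} combines quantum states classically through measured Gram matrices. Choosing a basis by exchanges that increase a determinant is the method of Refs.~\cite{Knuth,AK}. Projecting an unbiased matrix estimate onto the admissible matrices is standard in tomography \cite{GKKT}, and inequalities like Eq.~(\ref{eq:sign}) below are familiar from low-rank recovery \cite{Tu}. Our contribution is the way these are combined. Every estimate that we use is proved here.

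\medskip
\textit{Main Result.} We use the model of Ref.~\cite{ZHLT}. The matrix $A\in\R^{m\times d}$ has rank $r$, and $\kappa$ is the ratio of its largest to its smallest nonzero singular value. Both numbers are known. For a nonzero row $A_i$, write $a_i=A_i/\|A_i\|$, regarded as a column vector. The QRAM oracles act as
\begin{equation}\label{eq:oracles}
V_A|0\>=\sum_{i=1}^m\frac{\|A_i\|}{\|A\|_F}|i\>,\qquad U_A|i\>|0\>=|i\>|a_i\>.
\end{equation}
The unknown $v$ is a unit vector in the row space $\mathcal R\subseteq\R^d$ of $A$. It is available only through copies of $|v\>$, which determine it up to a global sign.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$. With $O(r^4\epsilon^{-2})$ copies of $|v\>$ and $O(r^{12}\kappa^{12}\epsilon^{-2})$ queries to $V_A$ and $U_A$, one can find, with probability at least $0.96$, indices $g(1),\dots,g(r)$ of linearly independent rows and a vector $x\in\R^r$ such that
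\begin{equation*}
\min_{\pm}\Big\|\sum_{i=1}^r x_i\,a_{g(i)}\pm v\Big\|\le\epsilon .
\end{equation*}
\end{theorem}

This contains the main theorem of Ref.~\cite{ZHLT}. Indeed $\kappa=1$ if $r=1$, and $\kappa^{12}\le\kappa^{8r}$ if $r\ge2$, so our query bound is always within the second term of Eq.~(\ref{eq:old}). Any other fixed success probability below one is obtained by enlarging the numerical constants.

\section{State Read-Out Framework}

The protocol first finds a basis without using $|v\>$, and then measures the coordinates of $v$. We write $\|\cdot\|$ for the $\ell^2$ norm of a vector and the spectral norm of a matrix, and $\lambda_r$ for the $r$-th largest eigenvalue. The parameters are
\begin{equation}\label{eq:param}
\begin{aligned}
\eta&=\epsilon/5, & n&=\lceil 400\,r^2\kappa^2\rceil,\\
M&=\lceil 400\,n^4/\eta^2\rceil,\quad & N&=\lceil 1600\,r^2/\eta^2\rceil .
\end{aligned}
\end{equation}

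Both stages follow one pattern: estimate the entries of a low-rank positive semidefinite matrix, and then factor the estimate. The entries come from the following one-query experiment, constructed in Appendix~\ref{app:trial}.

\begin{lemma}\label{lem:trial}
Let the columns of $D\in\R^{d\times k}$ be normalized rows of $A$ with known indices, possibly repeated. Let $c\in\R^k$ be known, with $\|c\|\le1$. There is an experiment $\mathrm{Trial}(D,c)$ that makes one query to $U_A$, reports success with probability $\|Dc\|^2/k$, and on success leaves exactly the state $Dc/\|Dc\|$.
\end{lemma}

For the factoring step, a \emph{rank-$s$ fit} of a real symmetric $k\times k$ matrix $\hat H$ is a matrix $F\in\R^{s\times k}$ that minimizes $\|F^TF-\hat H\|_F$. It is computed from the $s$ largest eigenvalues of $\hat H$ and their eigenvectors, with negative eigenvalues replaced by zero. The next lemma is proved in Appendix~\ref{app:fit}.

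\begin{lemma}\label{lem:fit}
Let $H$ be real positive semidefinite of rank at most $s$, and let $\hat H$ be a random symmetric matrix with $\E\|\hat H-H\|_F^2\le(\delta/20)^2$. With probability at least $0.99$, a rank-$s$ fit $F$ of $\hat H$ satisfies $\|F^TF-H\|_F\le\delta$.
\end{lemma}

\subsection{Basis Sampling}

Algorithm~\ref{alg:basis} draws $n$ rows and fits their Gram matrix. The columns of the fit $F$ are $n$ explicit vectors in $\R^r$ that have nearly the same inner products as the sampled rows, so we can choose the basis by looking at $F$ alone. For a list $S$ of column positions, $F_S$ denotes the matrix of those columns of $F$, and likewise for $B_S$.

\begin{algorithm}[H]
\caption{Basis Sampling}\label{alg:basis}
\begin{algorithmic}[1]
\Require The oracles $V_A$ and $U_A$.
\Ensure Indices of $r$ rows, and a matrix $Z\in\R^{r\times r}$.
\State Prepare and measure $V_A|0\>$ a total of $n$ times. Let $B=(b_1,\dots,b_n)$ denote the matrix whose columns are the normalized rows with the observed indices.
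\State For all $i\le j$, run $\mathrm{Trial}\big((b_i,b_j),(1,1)^T/\sqrt2\big)$ $M$ times. Score $+1$ for success and $-1$ for failure, and let $\hat G_{ij}=\hat G_{ji}$ be the average score.
\State Compute a rank-$r$ fit $F$ of $\hat G$. Choose a list $S$ of $r$ independent columns of $F$, and give up if there is none.
\State While some entry $(F_S^{-1}F)_{ij}$ exceeds $2$ in absolute value, replace the $i$-th member of $S$ by $j$.
\State Put $Z=F_S^{-1}$, and give up if $\|Z\|^2>n$. Output $Z$ and the row indices $g(1),\dots,g(r)$ of the columns of $B_S$.
\end{algorithmic}
\end{algorithm}

Step 2 is the usual Hadamard test. All that we need from the random sample is the following bound, proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
With probability at least $0.99$, the Gram matrix $G=B^TB$ satisfies $\lambda_r(G)\ge200r$.
\end{lemma}

The matrix $Z$ turns the columns of $F_S$ into an orthonormal basis, since $F_SZ=I$. The next theorem, proved in Appendix~\ref{app:basis}, says that it does almost the same to the columns of $B_S$.

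\begin{theorem}\label{thm:basis}
Algorithm~\ref{alg:basis} makes $O(r^{12}\kappa^{12}\epsilon^{-2})$ queries. With probability at least $0.98$ it does not give up, and the matrix $T=B_SZ$ satisfies
\begin{equation}\label{eq:frame}
\|T^TT-I\|\le\eta .
\end{equation}
In that case the $r$ selected rows are linearly independent.
\end{theorem}

\subsection{Coefficient Calculation}

By Eq.~(\ref{eq:frame}), $v$ is close to $Ty$, where $y=T^Tv\in\R^r$. It remains to estimate $y$. The SWAP test \cite{BCWW} on states $|\phi\>$ and $|v\>$ returns a value $\pm1$ with mean $|\<\phi|v\>|^2$. Taking $\phi$ proportional to $Tu$ gives access to $(u^Ty)^2$, and these squares determine $yy^T$ through
\begin{equation}\label{eq:polar}
y_iy_j=\Big(\frac{y_i+y_j}{2}\Big)^2-\Big(\frac{y_i-y_j}{2}\Big)^2 .
\end{equation}
We spend a copy of $|v\>$ only after $|\phi\>$ has been prepared successfully. This is why $\kappa$ does not enter the number of copies.

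\begin{algorithm}[H]
\caption{State Read-out}\label{alg:read}
\begin{algorithmic}[1]
\Require The output of Algorithm~\ref{alg:basis}, the oracle $U_A$, and $400r^2N$ copies of $|v\>$. Give up if the copies run out.
\Ensure Coefficients $x\in\R^r$.
\State For all $1\le i\le j\le r$ and both signs, put $u=(e_i\pm e_j)/2$ and run $\mathrm{Trial}(B_S,Zu/\sqrt n)$ $rnN$ times. A failure scores $0$. A success scores the outcome of a SWAP test between the prepared state and a fresh copy of $|v\>$. Let $q_{ij}^{\pm}$ be the total score divided by $N$.
\State Put $\hat Y_{ij}=\hat Y_{ji}=q^+_{ij}-q^-_{ij}$, and compute a rank-one fit $\hat y^T$ of $\hat Y$.
\State Output $x=Z\hat y$.
\end{algorithmic}
\end{algorithm}

These trials are allowed by Lemma~\ref{lem:trial}, because $\|u\|\le1$ and $\|Z\|\le\sqrt n$. Appendix~\ref{app:read} proves the following guarantee.

\begin{theorem}\label{thm:read}
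Algorithm~\ref{alg:read} uses $O(r^4\epsilon^{-2})$ copies of $|v\>$ and $O(r^7\kappa^2\epsilon^{-2})$ queries. If Eq.~(\ref{eq:frame}) holds, then $\min_\pm\|B_Sx\pm v\|\le\epsilon$ with probability at least $0.98$.
\end{theorem}

Since $B_Sx=\sum_ix_ia_{g(i)}$, Theorem~\ref{thm:main} follows by adding the costs and the failure probabilities in Theorems~\ref{thm:basis} and~\ref{thm:read}.

\section{Applications}

Singular vectors and solutions of linear systems are usually prepared only approximately. The protocol tolerates an error of order $\epsilon$ in every copy, as we check in Appendix~\ref{app:robust}.

\begin{corollary}\label{cor:robust}
Suppose that a routine of cost $Q$ prepares, independently on each run, a state $\omega$ with $\|\omega-vv^T\|_F\le\epsilon/200$. Then the output of Theorem~\ref{thm:main} can be obtained at a total cost of $O\big((r^4Q+r^{12}\kappa^{12})\epsilon^{-2}\big)$ queries.
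\end{corollary}

We apply this to the two examples of Ref.~\cite[Sec.~III]{ZHLT}, taking the preparation costs as they are given there.

\subsection{Quantum singular value decomposition}

A right singular vector with singular value $\sigma_i>0$ belongs to $\mathcal R$. Its preparation cost is $Q=O(\|A\|_F^3\sigma_i^{-2}\Delta_\sigma^{-1}\polylog(md))$, where $\Delta_\sigma$ is the gap between singular values. Since $\|A\|_F^2\le r\kappa^2\sigma_i^2$, the end-to-end cost is
\begin{equation*}
O\Big(\frac{r^5\kappa^2\|A\|_F\,\polylog(md)}{\Delta_\sigma\,\epsilon^2}+\frac{r^{12}\kappa^{12}}{\epsilon^2}\Big).
\end{equation*}

\subsection{Quantum linear system solver}

For $A\in\R^{d\times d}$, the normalized solution $A^+b/\|A^+b\|$ also belongs to $\mathcal R$. The solver of Ref.~\cite{WZP} has $Q=O(\kappa^2\|A\|_F\,\epsilon^{-1}\polylog(d))$, so the end-to-end cost is
\begin{equation*}
O\Big(\frac{r^4\kappa^2\|A\|_F\,\polylog(d)}{\epsilon^3}+\frac{r^{12}\kappa^{12}}{\epsilon^2}\Big).
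\end{equation*}
In both examples the factor $\kappa^{14r}$ of Ref.~\cite{ZHLT} is removed.

\section{Conclusion and discussion}

Independent row samples, one post-selected experiment and the ordinary SWAP test suffice to read out a state in the row space of a low-rank matrix. The oracles are never inverted or controlled. The query bound is polynomial in $r$ and $\kappa$, which Ref.~\cite{ZHLT} left as a direction for future work. We have not tried to optimize exponents or constants.

Theorem~\ref{thm:main} counts only copies and queries, but the remaining work is also polynomial. A trial and a SWAP test take $\poly(r,\log(md))$ one- and two-qubit gates, and each fit is an eigendecomposition of size at most $n$. To bound the number of exchanges in Algorithm~\ref{alg:basis}, choose the initial list greedily, each time taking the column of $F$ farthest from the span of those already taken. Let $h_1,\dots,h_r$ be these distances, so that initially $|\det F_S|=\prod_ih_i$. In the associated orthonormal basis, the $i$-th coordinate of every column is at most $h_i$ in absolute value. Hence no $r\times r$ minor exceeds $r!\prod_ih_i$ in absolute value. Each exchange more than doubles $|\det F_S|$, so there are at most $\log_2r!$ of them.

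\appendix

\section{Proof of Lemma~\ref{lem:trial}}\label{app:trial}

\begin{proof}
If $c=0$, report failure. Otherwise prepare $k^{-1/2}\sum_j|j\>$, write the row index of the $j$-th column of $D$ into a scratch register, apply $U_A$, and uncompute the index. This gives $k^{-1/2}\sum_j|j\>|De_j\>$. Measure whether the first register is in the state $c/\|c\|$. The answer ``yes'' leaves the unnormalized vector $Dc/(\sqrt k\,\|c\|)$ in the second register. On that answer report success with probability $\|c\|^2$, and in all other cases report failure.
\end{proof}

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

\begin{proof}
By Markov's inequality, $\|\hat H-H\|_F\le\delta/2$ with probability at least $0.99$. We have $H=F_0^TF_0$ for some $F_0$ with $s$ rows, so minimality gives $\|F^TF-\hat H\|_F\le\|H-\hat H\|_F$. Now apply the triangle inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

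\begin{proof}
We work in the $r$-dimensional space $\mathcal R$. The $b_j$ are independent unit vectors, and Eq.~(\ref{eq:oracles}) gives
\begin{equation*}
\rho:=\E\,b_jb_j^T=\frac{A^TA}{\|A\|_F^2}\succeq\frac{I}{r\kappa^2}\quad\text{on }\mathcal R .
\end{equation*}
Put $w_j=\rho^{-1/2}b_j$. Then $\E\,w_jw_j^T=I$, $\E\|w_j\|^2=r$ and $\|w_j\|^2\le r\kappa^2$. Variances of independent terms add, so
\begin{equation*}
\E\Big\|\frac1n\sum_{j=1}^nw_jw_j^T-I\Big\|_F^2\le\frac{\E\|w_1\|^4}{n}\le\frac{r^2\kappa^2}{n}\le\frac1{400}.
\end{equation*}
By Markov's inequality, this Frobenius norm is at most $1/2$ with probability at least $0.99$. Then $\sum_jw_jw_j^T\succeq nI/2$, and hence $BB^T\succeq n\rho/2\succeq200r\,I$ on $\mathcal R$. Finally, $BB^T$ and $G$ have the same nonzero eigenvalues.
\end{proof}

\section{Proof of Theorem~\ref{thm:basis}}\label{app:basis}

\begin{proof}
The number of queries is at most $n+n^2M=O(n^6\eta^{-2})=O(r^{12}\kappa^{12}\epsilon^{-2})$.

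Fix a sample for which the conclusion of Lemma~\ref{lem:sample} holds. A trial in Step 2 succeeds with probability $\|b_i+b_j\|^2/4=(1+G_{ij})/2$. So $\hat G_{ij}$ has mean $G_{ij}$ and variance at most $1/M$, and
\begin{equation*}
\E\|\hat G-G\|_F^2\le \frac{n^2}{M}\le\Big(\frac{\eta}{20n}\Big)^2 .
\end{equation*}
Since $G$ has rank at most $r$, Lemma~\ref{lem:fit} shows that with probability at least $0.99$,
\begin{equation}\label{eq:gram}
\|F^TF-G\|_F\le\eta/n .
\end{equation}
Assume this too. By Weyl's inequality, $\lambda_r(F^TF)\ge200r-1\ge4r$. Thus $FF^T\succeq4rI$, and $F$ has $r$ independent columns.

By Cramer's rule, an exchange in Step 4 multiplies $\det F_S$ by $(F_S^{-1}F)_{ij}$. So $|\det F_S|$ strictly increases and the loop ends. At that point all entries of the $r\times n$ matrix $ZF$ lie in $[-2,2]$, whence
\begin{equation*}
4r\,ZZ^T\preceq ZFF^TZ^T\preceq\|ZF\|_F^2\,I\preceq4rn\,I .
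\end{equation*}
Therefore $\|Z\|^2\le n$, and the algorithm does not give up. Since $F_SZ=I$,
\begin{equation*}
T^TT-I=Z^T\big(B_S^TB_S-F_S^TF_S\big)Z .
\end{equation*}
Up to the order of its indices, the middle factor is a principal submatrix of $G-F^TF$. Its norm is at most $\eta/n$ by Eq.~(\ref{eq:gram}), which proves Eq.~(\ref{eq:frame}). As $\eta<1$, the matrix $T=B_SZ$ has rank $r$, and so does $B_S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:read}}\label{app:read}

\begin{proof}
There are at most $2r^2$ choices of $i$, $j$ and sign. So the algorithm makes at most $2r^3nN=O(r^7\kappa^2\epsilon^{-2})$ queries. It uses at most $400r^2N=O(r^4\epsilon^{-2})$ copies.

By Eq.~(\ref{eq:frame}), the $r$ columns of $T$ form a basis of $\mathcal R$. On $\mathcal R$, the operator $TT^T$ therefore has the same eigenvalues as $T^TT$, and these lie in $[1-\eta,1+\eta]$. With $y=T^Tv$, it follows that
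\begin{equation}\label{eq:facts}
\|T\|^2\le2,\qquad\|y\|^2\ge\tfrac12,\qquad\|Ty-v\|\le\eta .
\end{equation}

Suppose first that the supply of copies is unlimited. A trial for the vector $u$ succeeds with probability $p=\|Tu\|^2/(rn)\le2/(rn)$, and then leaves the state $Tu/\|Tu\|$. Its score thus has second moment $p$ and mean
\begin{equation*}
\frac{(v^TTu)^2}{rn}=\frac{(u^Ty)^2}{rn}.
\end{equation*}
Summing over $rnN$ independent trials, we see that $q^\pm_{ij}$ has mean $(u^Ty)^2$ and variance at most $2/N$, and consumes at most $2N$ copies in expectation. The expected total is at most $4r^2N$ copies. By Markov's inequality, the actual supply suffices with probability at least $0.99$.

By Eq.~(\ref{eq:polar}) we have $\E\hat Y=yy^T$, and
\begin{equation}\label{eq:var}
\E\|\hat Y-\E\hat Y\|_F^2\le\frac{4r^2}{N}\le\Big(\frac{\eta}{20}\Big)^2 .
\end{equation}
By Lemma~\ref{lem:fit}, the error $\Delta=\|\hat y\hat y^T-yy^T\|_F$ is at most $\eta$ with probability at least $0.99$.

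Replacing $v$ by $-v$ if necessary, assume $\hat y^Ty\ge0$. Put $s=\hat y+y$ and $t=\hat y-y$, so that $\|s\|^2\ge\|y\|^2\ge1/2$. Since $\hat y\hat y^T-yy^T=(st^T+ts^T)/2$,
\begin{equation}\label{eq:sign}
\Delta^2=\frac{\|s\|^2\|t\|^2+(s^Tt)^2}{2}\ge\frac{\|t\|^2}{4}.
\end{equation}
Finally $B_Sx=T\hat y$, so Eq.~(\ref{eq:facts}) gives
\begin{equation}\label{eq:final}
\|B_Sx-v\|\le\|T\|\,\|t\|+\|Ty-v\|\le2\sqrt2\,\Delta+\eta .
\end{equation}
This is less than $\epsilon=5\eta$ when $\Delta\le\eta$. A union bound over the two failure events completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:robust}}\label{app:robust}

\begin{proof}
Run both algorithms with $\omega$ in place of $|v\>$. The success probabilities of the trials do not change, so the bounds on copies and Eq.~(\ref{eq:var}) still hold. A SWAP test now has mean $\<\phi|\omega|\phi\>$, which gives $\E\hat Y=T^T(\mathrm{Re}\,\omega)T$. Hence
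\begin{equation*}
\|\E\hat Y-yy^T\|_F\le\|T\|^2\,\|\omega-vv^T\|_F\le\eta/20 ,
\end{equation*}
and $\E\|\hat Y-yy^T\|_F^2\le2(\eta/20)^2$. By Lemma~\ref{lem:fit}, $\Delta\le\sqrt2\,\eta$ with probability at least $0.99$. Equation~(\ref{eq:final}) then bounds the error by $5\eta=\epsilon$.
\end{proof}

\end{document}
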